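# Near-Minimax Single Image Restoration Through Support Priors in Tight Frames Under Any Fixed Finite Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support-driven restoration reads the positions of large frame coefficients from a reference image and leaves them unpenalized in an $\ell_2$-relaxed $\ell_0$ model. We prove that this step improves the rate of convergence. We consider $N\times N$ images that are piecewise $C^s$ with $C^s$ edges, for an integer $s\ge2$, and have jumps bounded below. Corners, junctions and lines of a fixed minimum width are allowed. The images are point-sampled with a random subpixel offset, blurred by a known fixed kernel of finite support and nonzero sum, and corrupted by Gaussian noise of fixed variance. The blur may have spectral zeros.

For an arbitrary reference, a polynomial-time solver has total squared error $O(N^{2/(s+1)}+m\log N)$ in expectation, where $m$ is the expected number of pixels at which the reference errs by more than a fixed constant. We construct a reference that gives $O(N^{2/(s+1)}\log^2N)$, which is minimax up to the logarithm. Without the support prior, global minimizers of the same model have worst-case risk at least of order $N$ for all regularization parameters, already in denoising.

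*Keywords:* Wavelet tight frame, Support prior, Image deblurring, Minimax risk, Turán–Nazarov inequality

## 1. Introduction

Image restoration asks for an image $\bar x$ with $n=N^2$ pixels, given

$$y=A\bar x+\omega,\qquad \omega\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $A$ is a convolution. He, Wang, Liu, Wang and Gao [9] proposed a two-pass method. An existing algorithm first produces a reference $x^{\rm ref}$. Its large coefficients in a tight frame $\mathcal D$ form a detected support, whose complement is denoted by $T$. One then minimizes

$$\psi(x,a)=\lambda\|a_T\|_0+\frac\mu2\|\mathcal Dx-a\|^2+\frac12\|y-Ax\|^2\tag{2}$$

by proximal alternating adaptive hard thresholding (PAAHT).

Their experiments indicate that the output improves on both the reference and the model without a support prior. Their theorem concerns convergence of the iterates when $A^TA\succ0$, and does not compare the output with $\bar x$. It therefore leaves open what a reference must provide, whether the support prior can improve more than a constant, and how close the method can come to the best possible estimator.

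We answer these questions for the class of Section 3.1. Its images are piecewise $C^s$, have jumps bounded below, and are sampled at a random offset. The blur and the noise level stay fixed as $N$ grows. The contributions are as follows.

- **An arbitrary reference.** Only its gross errors matter. If it is within a fixed tolerance of $\bar x$ except at $m$ pixels on average, the risk is $O(N^{2/(s+1)}+m\log N)$ (Theorem 3.1). The reference need not be consistent, and $A$ may be singular.
- **A fixed blur does not change the minimax exponent.** For every finitely supported kernel with nonzero sum, we obtain risk $O(N^{2/(s+1)}\log^2N)$ in polynomial time. No estimator has risk $o(N^{2/(s+1)})$ (Theorem 4.4). The key fact is that Landweber deconvolution converges uniformly on digital half-planes, even across spectral zeros.
- **The support prior is needed in this model.** Without it, global minimizers have worst-case denoising risk at least $cN$ for all $\lambda,\mu$ (Theorem 4.5). The proof uses an image containing a thin line.

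Section 2 reviews related work. Section 3 gives the solver and its risk bound. Section 4 constructs the reference and proves the lower bounds. Section 5 concludes.

## 2. Related work

Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, not normalized by $n$ |
| $\mathcal D_\Omega$ | Rows of $\mathcal D$ indexed by $\Omega$ |
| $\Gamma,\ \mathcal V$ | Edge set and its vertices |
| $\mathcal E$ | Gross errors of the reference |
| $\alpha,\ r,\ \ell$ | $2/(s+1)$, $\ N^{s/(s+1)}$, $\ N^{(s-1)/(s+1)}$, so that $N^2/r^2=N/\ell=N^\alpha$ |

*Table 1: Main notation.*

### 2.1. Relaxed and truncated $\ell_0$ models

The $\ell_2$-relaxation is due to Portilla [15], and its proximal solver to Yang, Shen and Liu [20]. Support detection was developed by Wang and Yin [18] and applied to the $\ell_0$ frame model in [10]. Refitting on structure found by a first estimator is also studied in [5]. Fan and Guan [8] prove risk bounds for approximate minimizers of an $\ell_0$ edge penalty on graphs. Like them, we use only an upper bound on the objective value.

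### 2.2. Risk bounds for piecewise smooth images

The minimax theory of edges goes back to Korostelev and Tsybakov [12]. On images with edges, the known guarantees for total variation [11], wavelet thresholding and nonlocal means [1, 13] give total risk of order $N$ at best, up to logarithms. For $C^2$ edges the benchmark is $N^{2/3}$.

In denoising, wedgelets [6] nearly attain this benchmark and bandlets [7] treat higher smoothness. Surflets [4] give the corresponding approximation rates. Curvelets are nearly optimal for Radon inversion [3], where the operator is fixed in continuum units and its symbol does not vanish. Our blur is fixed in pixel units, as in the experiments of [9]. We know of no earlier near-minimax result for such edge classes under arbitrary finite blurs, and of no risk bound for the support prior.

Our first pass borrows polynomial edges on quadtrees from [4, 6] and penalized level-set estimation from [19]. Our union bounds are the usual ones of Gaussian model selection [2].

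### 2.3. Two classical inequalities

The Turán–Nazarov inequality [14] concerns $P(t)=\sum_{j=1}^\nu c_je^{i\xi_jt}$ with real $\xi_j$. For an interval $I$ and a set $E\subset I$ of positive measure,

$$\sup_I|P|\le\big(C|I|/|E|\big)^{\nu-1}\sup_E|P|,\tag{3}$$

where $C$ is absolute.

We also use the discrete Sobolev inequality. Let $Q$ be a square of pixels with center $p$ and side $t\ge C_s$, where $s\ge2$. Then

$$e_p^2\le C_s\Big(t^{-2}\|e\|_Q^2+t^{2s-2}\sum_{|\beta|=s}\|\nabla^\beta e\|_Q^2\Big),\tag{4}$$

where $\nabla^\beta$ denotes finite differences inside $Q$. This is the embedding $H^s\subset L^\infty$, applied to the tensor spline of degree $s$ with coefficients $e$.

## 3. The model and algorithmic solver

### 3.1. Image class and truncated model

Let $N$ be a power of two. Pixels are the integer points of the torus $\mathbb T=\mathbb R^2/N\mathbb Z^2$. Fix an integer $s\ge2$ and $\sigma>0$. Let $A$ be periodic convolution with a real kernel $h$ supported in $[-r_h,r_h]^2$, normalized by $\sum_p h_p=1$. Put $b=2r_h+s+1$ and $w=30b$. Fix $K\ge8$, $H\ge w$ and $0<\Delta,\rho\le1/2$.

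A scene belongs to the class $\mathcal C_s$ if the following hold.

1. Its edge set $\Gamma$ is a union of at most $K$ arcs of diameter at most $N/4$. Each is the graph, over an interval of either axis, of a function with $|g^{(j)}|\le HN^{1-j}$ for $1\le j\le s$.
2. Let $\mathcal V$ be the set of endpoints of the arcs. A point of an arc at distance at least $H$ from $\mathcal V$ is at distance at least $w$ from every other arc.
3. The set $\mathbb T\setminus\Gamma$ is partitioned into open sets $B_1,\dots,B_K$, possibly empty or disconnected. On $B_i$ the scene equals $f_i:\mathbb T\to[0,1]$, whose derivatives of order $j\le s$ are bounded by $HN^{-j}$.
4. For $i\ne j$, we have $|f_i-f_j|\ge\Delta$ at all points within $\rho N$ of both $B_i$ and $B_j$.

The image $\bar x$ is obtained by translating the scene by $U$, uniform on $[0,1]^2$ and independent of $\omega$, and sampling at the pixels. Below, $\Gamma,\mathcal V,B_i,f_i$ denote the translated objects, and a pixel in $B_i$ has *label* $i$. Expectations include $U$, so

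$$\mathbb E\,\#\{p:\operatorname{dist}(p,\Gamma)\le t\}\le CNt\qquad(t>0).\tag{5}$$

For $t\ge1$ this bound also holds for every $U$. Constants $C,c>0$ depend only on $s,h,\sigma,K,H,\Delta,\rho$, which the algorithms may use. Throughout, $N$ is sufficiently large.

Some assumption like the random offset is necessary. An edge of amplitude $cN^{1-s}$ running along a row can give that row arbitrary labels, which forces a denoising risk of order $N$.

For $\mathcal D$ we take the undecimated one-level tensor B-spline framelet [16], with filters

$$\hat g_k(\xi)=\binom sk^{1/2}\Big(\frac{1+e^{-i\xi}}2\Big)^{s-k}\Big(\frac{1-e^{-i\xi}}2\Big)^k,\qquad0\le k\le s.$$

For $s=2$ this is the frame of [9]. A *block* is an $(s+1)\times(s+1)$ square of pixels. It carries one coefficient for each pair $(k_1,k_2)$, and we call that coefficient *high-order* if $k_1+k_2\ge s$.

The filter $g_k$ has exactly $k$ vanishing moments, which gives two facts.

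- The high-order coefficients of a block vanish exactly when the image is a polynomial of degree less than $s$ there. Hence every difference of order $s$ in the block is a linear combination of them. For $f_i$ they are $O(N^{-s})$.
- The largest magnitude of a coefficient other than $(0,0)$ lies between $c_0^{-1}$ and $c_0$ times the oscillation of the image on the block, for some $c_0\ge1$.

A block is *detected* if some coefficient of $x^{\rm ref}$ on it, other than $(0,0)$, exceeds $\Delta/(2c_0)$ in magnitude. In (2), $T$ consists of the high-order coefficients of the undetected blocks. Unlike in [9], detection is blockwise and low-order coefficients are never penalized.

Put $\delta=\Delta/(100c_0^2)$ and

$$\mathcal E=\{p:|x_p^{\rm ref}-\bar x_p|>\delta\}.$$

A set of pixels is *pure* if it has a single label. A pure block avoiding $\mathcal E$ is undetected. On any undetected block, $x^{\rm ref}$ oscillates by at most $\Delta/2$.

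### 3.2. Proposed algorithm

A poor reference can leave gaps in the detected contours. We close them by minimum cuts to obtain a starting point for PAAHT.

Choose $\delta_1\le\delta/(6K+1)$ with $1/\delta_1$ an integer. Choose a constant $\rho_0\le\rho/2$, a power of two, such that each $f_i$ varies by at most $\delta_1$ on squares of side $\rho_0N$. A *window* is such a square with corners in $(\rho_0N/2)\mathbb Z^2$. Two pixels are *linked* if they share an undetected block.

**Algorithm 1.** Input: $y$ and $x^{\rm ref}\in[0,1]^n$.

1. For each window and each $t\in\delta\mathbb Z\cap[0,1]$, find a smallest set of pixels meeting every linked path in the window from $\{x^{\rm ref}\le t-2\delta\}$ to $\{x^{\rm ref}\ge t+2\delta\}$. Let $\mathcal K_1$ be the union of these sets.
2. Let $\mathcal K_2$ be $\mathcal K_1$ together with a grid of rows and columns of spacing $\rho_0N/4$.
3. For $\mathcal K=\mathcal K_1,\mathcal K_2$, call a block *active* if it is undetected and avoids $\mathcal K$. Minimize the last two terms of (2), with $a$ constrained to vanish on the high-order coefficients of active blocks. Of the two resulting pairs, let $(x^0,a^0)$ be the one with smaller $\psi$.
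4. Run any number of PAAHT steps, with any $d_k>0$:
$$x^{k+1}=\arg\min_x\psi(x,a^k),\qquad a^{k+1}\in\arg\min_a\Big\{\psi(x^{k+1},a)+\tfrac{d_k}2\|a-a^k\|^2\Big\}.$$
5. Output the last iterate, clipped to $[0,1]$.

### 3.3. Risk analysis

**Theorem 3.1.** *There is a constant $C_1$ with the following property. Let $\mu=r^{2s}$ and $\lambda\ge C_1\log N$. Take any scene in $\mathcal C_s$ and any reference $x^{\rm ref}\in[0,1]^n$, which may depend arbitrarily on $y$. Then every estimator $(\hat x,\hat a)$ with $\psi(\hat x,\hat a)\le\psi(x^0,a^0)$ satisfies*

$$\mathbb E\|\operatorname{clip}(\hat x)-\bar x\|^2\le C\big(N^\alpha+\lambda\,\mathbb E|\mathcal E|\big).$$

*This covers all iterates of Algorithm 1 and all global minimizers of (2). If $A=I$, clipping is unnecessary.*

The proof uses three lemmas.

**Lemma 3.2.** *For at least one of $\mathcal K=\mathcal K_1,\mathcal K_2$, we have $|\mathcal K|\le C|\mathcal E|$, and some $\tilde x\in[0,1]^n$ equals $\bar x$ off $\mathcal E$ and coincides with a single $f_i$ on each active block.*

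*Proof.* Consider two pixels of one window, both outside $\mathcal E$. Their reference values differ by at most $3\delta$ if their labels agree, and by at least $\Delta-3\delta$ otherwise.

A linked path in the window that avoids $\mathcal E$ therefore has one label, and its end values differ by at most $3\delta$. So $\mathcal E$ is feasible for each of the $O(1)$ cut problems, and $|\mathcal K_1|\le C|\mathcal E|$.

Conversely, a linked path in a window that avoids $\mathcal K_1$ has end values differing by less than $5\delta$. If both ends lie outside $\mathcal E$, their labels agree.

Take $\mathcal K=\mathcal K_1$ if $|\mathcal E|\le\rho_0N/(8s)$, and $\mathcal K=\mathcal K_2$ otherwise. In both cases $|\mathcal K|\le C|\mathcal E|$. Split $\mathcal E$ into clusters connected through active blocks. The *neighbors* of a cluster are the pixels outside $\mathcal E$ that share an active block with it.

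A cluster and its neighbors lie in one window. In the first case this is because the cluster is small, and in the second because of the grid. Hence all its neighbors have one label $i$. Set $\tilde x=f_i$ on the cluster, taking $i=1$ if there are no neighbors. An active block meets at most one cluster, and it is pure if it meets none. ∎

For a set $\Omega$ of coefficients, define

$$\|e\|_\Omega^2=\|Ae\|^2+\mu\|\mathcal D_\Omega e\|^2,\qquad q_\Omega=\sup_e\{2\langle\omega,Ae\rangle-\|e\|_\Omega^2\}.$$

Then $q_\Omega$ is the squared norm of the projection of $(\omega,0)$ onto the range of $e\mapsto(Ae,\sqrt\mu\,\mathcal D_\Omega e)$. Thus $q_\Omega=\omega^TG_\Omega\omega$ with $0\preceq G_\Omega\preceq I$, and

$$\langle\omega,Ae\rangle\le\sqrt{q_\Omega}\,\|e\|_\Omega.$$

Write $t_\Omega=\operatorname{tr}G_\Omega$.

**Lemma 3.3.** *Let $\mu>0$, and let the nonempty set $\Theta$ be independent of $\omega$. There is $Y\ge0$ with $\mathbb EY\le2$ such that, simultaneously for all $\Omega\subset\Theta$,*

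$$q_\Omega\le C\big(t_\Theta+|\Theta\setminus\Omega|\log N+Y\big).$$

*Proof.* Condition on $\Theta$ and put $k=|\Theta\setminus\Omega|$. Deleting $k$ rows amounts to adding $k$ coordinate vectors to the range above, so $t_\Omega\le t_\Theta+k$. Diagonalizing $G_\Omega$ gives $\mathbb E\exp(q_\Omega/4\sigma^2)\le\exp(t_\Omega/2)$. Take

$$Y=\log\Big(1+\sum_{\Omega\subset\Theta}|\Theta|^{-|\Theta\setminus\Omega|}\exp\big(q_\Omega/4\sigma^2-t_\Omega/2\big)\Big).$$

Jensen's inequality gives $\mathbb EY\le\log(1+e)$. The claim follows by keeping one term of the sum. ∎

Let $T^\circ$ be the set of high-order coefficients of pure blocks. Fix a large constant $C_*$, and call a pixel $p$ *ordinary* if

$$\operatorname{dist}(p,\mathcal V)>C_*\quad\text{and}\quad\operatorname{dist}(p,\Gamma)>C_*/N.$$

By (5), the number $n_0$ of other pixels has $\mathbb En_0\le C$.

**Lemma 3.4.** *Every ordinary pixel $p$ lies in a pure square $Q_p$ of side $b$, and*

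$$e_p^2\le C\big(\|Ae\|_{Q_p}^2+\|\mathcal D_{T^\circ}e\|_{Q_p}^2\big)\quad\text{for all }e,\tag{6}$$

*where the last term uses only blocks inside $Q_p$. Moreover, for $\mu=r^{2s}$ we have $t_{T^\circ}\le C(N^\alpha+n_0)$.*

*Proof.* **Step 1: local stability.** The square clearly exists if $\operatorname{dist}(p,\Gamma)\ge4b$. Otherwise only one arc passes within $26b$ of $p$, and there it deviates from a tangent line by $O(1/N)$. One of the four squares with corner $p$ and side $6b$ points away from this line. For large $C_*$ it is pure, and its opposite corner is at distance at least $4b$ from $\Gamma$.

Suppose the right side of (6) vanishes. Adjacent blocks overlap in enough pixels to determine a polynomial of degree less than $s$, so $e$ is one such polynomial on $Q_p$. On the central block, $Ae$ is a polynomial with the same leading homogeneous part, because $\sum h_p=1$. Hence $e=0$ on $Q_p$. Equivalence of norms in a fixed dimension gives (6).

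**Step 2: pixels far from the edges.** Let $t=\operatorname{dist}(p,\Gamma)>\ell$. Apply (4) on a square of side comparable to $\min(t,r)$ that stays at distance at least $t/2$ from $\Gamma$. Bounding its first term by (6) gives

$$e_p^2\le C\min(t,r)^{-2}\|e\|_{T^\circ}^2.$$

By (5) and dyadic summation, these factors sum over $p$ to at most $C(N/\ell+N^2/r^2)\le CN^\alpha$.

**Step 3: pixels near the edges.** A *chain* is a sequence of pure blocks, each a one-pixel horizontal or vertical shift of the previous one. Any path at distance at least $4b$ from $\Gamma$ can be followed by a chain of comparable length.

Start from an ordinary pixel within $\ell$ of $\Gamma$. By Step 1, a bounded chain reaches distance at least $4b$ from $\Gamma$. Move straight toward the nearest point of $\Gamma$ until the distance is exactly $4b$. Then follow the curve parallel to that arc for length $\ell$, stopping early on coming within $C_*$ of $\mathcal V$. Condition 2 keeps this curve away from the other arcs.

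The resulting chain has length $O(\ell)$. It either contains one of the $O(1)$ blocks near $\mathcal V$, or contains $c\ell$ of the $O(N)$ blocks within $7b$ of $\Gamma$. A maximal family of such chains with no blocks in common therefore has $O(N/\ell)$ members. Call their first blocks *anchors*. By maximality, each ordinary pixel within $\ell$ of $\Gamma$ is joined to an anchor by a chain of $O(\ell)$ distinct blocks.

Fit a polynomial of degree less than $s$ to $e$ on each block by least squares. On their overlap, consecutive fits differ by at most a constant times the high-order coefficients of the two blocks. Extrapolation over distance $O(\ell)$ multiplies this by $O(\ell^{s-1})$.

Let $(\Pi e)_p$ be the value at $p$ of the fit on its anchor. Summing along the chain and using Cauchy–Schwarz gives

$$(e-\Pi e)_p^2\le C\ell^{2s-1}\mu^{-1}\|e\|_{T^\circ}^2.$$

These factors sum to at most $CN\ell^{2s}/\mu\le C$.

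**Step 4: the trace.** Set $(\Pi e)_p=e_p$ at nonordinary pixels and $(\Pi e)_p=0$ at the remaining far pixels. Then $\Pi$ is linear, with rank at most $C(N^\alpha+n_0)$.

Choose vectors $e^j$ whose images $(Ae^j,\sqrt\mu\,\mathcal D_{T^\circ}e^j)$ form an orthonormal basis of the range. Then $G_{T^\circ}=\sum_j(Ae^j)(Ae^j)^T$. Splitting its trace along the range of $A\Pi$ and the orthogonal complement gives

$$t_{T^\circ}\le\operatorname{rank}\Pi+\|A\|^2\sum_p\sum_j(e^j-\Pi e^j)_p^2.$$

For each $p$, the inner sum is at most the squared norm of the functional $e\mapsto(e-\Pi e)_p$ with respect to $\|\cdot\|_{T^\circ}$. Steps 2 and 3 bound the total by $CN^\alpha$. ∎

*Proof of Theorem 3.1.* Note that $\mu N^{2-2s}=N^\alpha$. Take $\mathcal K$ and $\tilde x$ from Lemma 3.2. Using $\tilde x$ as a competitor in step 3 of Algorithm 1 gives

$$\psi(\hat x,\hat a)\le\tfrac12\|y-A\tilde x\|^2+C(N^\alpha+\lambda|\mathcal E|).\tag{7}$$

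Put $e=\hat x-\bar x$, $\tilde e=\tilde x-\bar x$ and $Z=T\cap\operatorname{supp}\hat a$. Obtain $\Omega$ from $T^\circ$ by removing $Z$ and all coefficients of blocks meeting $\mathcal E$. Then

$$\Omega\subset T\setminus Z,\qquad|T^\circ\setminus\Omega|\le|Z|+C|\mathcal E|,\qquad\mu\|\mathcal D_\Omega\bar x\|^2\le CN^\alpha.$$

Since $\tilde e$ is bounded and supported on $\mathcal E$, we also have $\|\tilde e\|_\Omega^2=\|A\tilde e\|^2\le C|\mathcal E|$.

Expand (7) and use $\|\mathcal D_\Omega\hat x\|^2\ge\frac12\|\mathcal D_\Omega e\|^2-\|\mathcal D_\Omega\bar x\|^2$. This gives

$$\tfrac14\|e\|_\Omega^2+\lambda|Z|\le\sqrt{q_\Omega}\,\big(\|e\|_\Omega+\|\tilde e\|_\Omega\big)+C(N^\alpha+\lambda|\mathcal E|),$$

and hence

$$\tfrac18\|e\|_\Omega^2+\lambda|Z|\le3q_\Omega+C(N^\alpha+\lambda|\mathcal E|).$$

Apply Lemma 3.3 with $\Theta=T^\circ$, followed by Lemma 3.4. For large $C_1$, the term $C|Z|\log N$ is absorbed on the left, so

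$$\|e\|_\Omega^2+|Z|\le C\big(N^\alpha+n_0+\lambda|\mathcal E|+Y\big).\tag{8}$$

Sum (6) over those ordinary pixels for which every high-order coefficient in $Q_p$ belongs to $\Omega$. They contribute at most $C\|e\|_\Omega^2$. At most $n_0+C(|Z|+|\mathcal E|)$ pixels remain, and each has clipped error at most one. Taking expectations in (8) proves the bound.

If $A=I$, use $\|e\|\le\|e\|_\Omega$ instead. Finally, PAAHT never increases $\psi$. ∎

The dependence on $\mathbb E|\mathcal E|$ is sharp up to the logarithm. Take $A=I$ and $\bar x=0$, and let the reference have $m$ isolated unit spikes. Every block containing a spike is detected, so global minimizers reproduce the noise at those pixels.

## 4. Restoration guarantees

### 4.1. Deconvolution near edges

We first describe the labels away from the vertices. The *lower side* of an arc means its subgraph, taken relative to the axis over which it is a graph.

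**Lemma 4.1.** *Let $Q$ be a square of side $1\le t\le\ell$ at distance at least $(2H+4)t$ from $\mathcal V$. For every function $\varphi$ of the label, on $Q\setminus\Gamma$ we have*

$$\varphi=c'+\sum_jc_j\mathbf 1_{\text{lower side of arc }j}.$$

*The sum runs over the arcs meeting $Q$, and $c_j$ is the jump of $\varphi$ across arc $j$.*

*Proof.* An arc meeting $Q$ is a graph over the whole projection of $Q$, since it is $H$-Lipschitz and its endpoints are far away. This portion of the arc stays at distance at least $H$ from $\mathcal V$, so it meets no other arc. The labels on its two sides are therefore constant. Subtracting the jumps leaves a function that extends to a locally constant function on $Q$. ∎

Let $z$ be the result of $M$ Landweber steps

$$z\leftarrow z+\|h\|_1^{-2}A^T(y-Az),$$

started at zero. Then

$$z=\bar x-k_M*\bar x+\zeta,\qquad\hat k_M=\big(1-|\hat h|^2/\|h\|_1^2\big)^M,\tag{9}$$

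where $\zeta$ is centered Gaussian with covariance at most $M^2\sigma^2I$.

At a zero of $\hat h$, the residual $\hat k_M$ equals one for every $M$. Nevertheless, its effect on straight edges vanishes uniformly.

**Lemma 4.2.** *Let $\nu=|\operatorname{supp}h|$ and $M\ge2$. For every half-plane $P$, and also for $P=\mathbb R^2$,*

$$\Big|\sum_{p\in P\cap\mathbb Z^2}k_M(p)\Big|\le CM^{-1/(4\nu)}\log M.$$

*Proof.* The kernel is supported in $[-L,L]^2$, where $L=2r_hM+1$.

The ordering of the lattice points of this square by a linear functional changes only when the functional becomes perpendicular to a difference vector. Perturb the normal of $P$ so that it lies strictly between two consecutive critical directions, without changing which lattice points belong to $P$. Those directions have integer representatives with entries at most $2L$ in magnitude. Their sum $u$ induces the same ordering.

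Thus, on the square, $P=\{p:u\cdot p\in I\}$ for an integer interval $I$ of size at most $17L^2$. Fourier inversion bounds the sum by

$$\frac1{2\pi}\int_{-\pi}^\pi\hat k_M(tu)\min\big(17L^2,\pi/|t|\big)\,dt.\tag{10}$$

The function $t\mapsto\hat h(tu)$ is an exponential sum with at most $\nu$ terms, and it equals one at $t=0$. By (3), for every $\tau>0$,

$$\big|\{|t|\le\tau:|\hat h(tu)|\le M^{-1/4}\}\big|\le C\tau M^{-1/(4\nu)},$$

with $C$ independent of $u$. Off this set, $\hat k_M(tu)\le e^{-c\sqrt M}$. Therefore

$$\int_{-\tau}^\tau\hat k_M(tu)\,dt\le C\tau M^{-1/(4\nu)}.$$

Split (10) into $|t|\le L^{-2}$ and $O(\log M)$ dyadic shells. Each part contributes at most $CM^{-1/(4\nu)}$. ∎

Fix the constant $M$ so that the bound in Lemma 4.2 is at most $\delta_1/(2K+2)$.

Suppose that $p+[-L,L]^2$ is far enough from $\mathcal V$ for Lemma 4.1, and contains no pixel within $C/N$ of $\Gamma$, for a suitably large $C$. On this square, each arc can be replaced by a tangent line without changing any label. Up to $O(1/N)$, the image is then a constant plus at most $K$ half-plane indicators, with coefficients of magnitude at most one. Consequently,

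$$|(k_M*\bar x)_p|\le\delta_1.\tag{11}$$

By (5), the number $n_1$ of pixels where (11) fails has $\mathbb En_1\le C$. At those pixels the left side is still bounded by a constant.

### 4.2. The reference and the minimax rate

A *pattern* on a dyadic square is a symmetric difference of at most $K+1$ polynomial subgraphs, each over either axis. The polynomials have degree less than $s$. In local coordinates their coefficients lie in $N^{-s}\mathbb Z\cap[-N^2,N^2]$. There are at most $N^C$ patterns per square.

A *model* on a dyadic square consists of a quadtree partition and a pattern on each leaf. We identify it with the resulting set $E$ of pixels and write $\operatorname{lv}(E)$ for its number of leaves.

**Algorithm 2.** Input: $y$.

1. Compute $z$ as in (9), and partition the image into dyadic squares $W$ of side $\rho_0N$.
2. For each $W$ and each $t\in\{\delta_1,2\delta_1,\dots,1\}$, find a model $\hat E_t$ on $W$ minimizing
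$$\sum_{p\in E}(t-z_p)+C_2\operatorname{lv}(E)\log N.$$
3. Output $x_p^{\rm ref}=\delta_1\#\{t:p\in\hat E_t\}$.

**Theorem 4.3.** *For a sufficiently large constant $C_2$, this reference satisfies $\mathbb E|\mathcal E|\le CN^\alpha\log N$ uniformly over $\mathcal C_s$.*

*Proof.* Condition on $U$ and fix $W$. Call $t$ *good* if it is at distance at least $2\delta_1$ from every $f_i(p)$ with $p\in W$. At most $6K$ thresholds are not good. For good $t$, the set $E^*=\{p\in W:\bar x_p>t\}$ depends only on the labels.

We first approximate $E^*$ by a model $\tilde E$. Split a dyadic square of side $v>1$ whenever either of the following holds:

- it meets $\Gamma$ and $v>\ell$;
- it lies within $(2H+4)v$ of $\mathcal V$.

This produces $O(N/\ell+\log N)=O(N^\alpha)$ leaves. Pure leaves, including single pixels, are represented exactly.

On any other leaf, Lemma 4.1 taken modulo two expresses $E^*$ as a symmetric difference of subgraphs. Replace each arc by its rounded Taylor polynomial. The displacement is at most $C\ell^sN^{1-s}+C/N\le C/\ell$. Hence $\tilde E\triangle E^*$ lies within $C/\ell$ of $\Gamma$, and (5) bounds its expected size by $CN^\alpha$.

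Put $u_E=\mathbf 1_{E^*}-\mathbf 1_E$, so that $\|u_E\|^2=|E\triangle E^*|$. Optimality of $\hat E=\hat E_t$, together with (9) and (11), gives

$$\delta_1\|u_{\hat E}\|^2+\langle\zeta,u_{\hat E}\rangle+C_2\operatorname{lv}(\hat E)\log N\le C\big(\|u_{\tilde E}\|^2+n_1+N^\alpha\log N\big)+\langle\zeta,u_{\tilde E}\rangle.\tag{12}$$

The last term has mean zero.

With $\beta=\delta_1/(M^2\sigma^2)$, we have $\mathbb Ee^{-\beta\langle\zeta,u\rangle}\le e^{\beta\delta_1\|u\|^2/2}$. There are at most $N^{Cj}$ models with $j$ leaves. For large $C_2$, Jensen's inequality therefore yields

$$\mathbb E\max_E\Big\{-\langle\zeta,u_E\rangle-\frac{\delta_1}2\|u_E\|^2-C_2\operatorname{lv}(E)\log N\Big\}\le\frac1\beta\log\sum_EN^{-\beta C_2\operatorname{lv}(E)}\le0.$$

Combine this with (12) and average over $U$. The expected number of pixels misclassified by some good threshold is at most $CN^\alpha\log N$. At every other pixel, the reference errs by at most $(6K+1)\delta_1\le\delta$. ∎

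**Theorem 4.4.** *Fix $s\ge2$, $\sigma>0$ and any finitely supported kernel with sum one. Let $\hat x$ be the output of Algorithm 1, using the reference from Algorithm 2, with $\lambda=C_1\log N$ and $\mu=r^{2s}$. Then*

$$cN^{2/(s+1)}\le\inf_{\check x}\sup_{\mathcal C_s}\mathbb E\|\check x-\bar x\|^2\le\sup_{\mathcal C_s}\mathbb E\|\hat x-\bar x\|^2\le CN^{2/(s+1)}\log^2N,$$

*where the infimum is over all estimators.*

*Proof.* The upper bound combines Theorems 3.1 and 4.3.

For the lower bound, reveal $U$ to the estimator. Add to the constant $1/2$ a family of $cN^2/r^2$ disjoint smooth bumps with arbitrary signs, width $r$ and height $c(r/N)^s$. These scenes belong to $\mathcal C_s$.

Each sampled bump has squared norm of order $r^{2s+2}/N^{2s}=1$. Since $\|A\|\le\|h\|_1$, changing one sign changes the law of $y$ by a bounded Kullback–Leibler divergence. Assouad's lemma [17, Theorem 2.12] gives risk at least $cN^2/r^2$. ∎

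The reference itself is inconsistent, since its values lie in the fixed grid $\delta_1\mathbb Z$. Its worst-case risk is of order $N^2$.

### 4.3. Effect of the support prior

We now keep the frame and the model but discard the reference. Thus $T$ is replaced by the set $T_{\rm all}$ of all high-order coefficients.

**Theorem 4.5.** *Let $A=I$ and $T=T_{\rm all}$. For all $\lambda,\mu>0$, which may depend on $N$, every choice $\hat x$ of global minimizers of (2) satisfies*

$$\sup_{\mathcal C_s}\mathbb E\|\hat x-\bar x\|^2\ge cN.$$

*The constant does not depend on $\lambda$ or $\mu$.*

*Proof.* Eliminating $a$ shows that $\hat x$ minimizes $\frac12\|y-x\|^2+R(x)$, where

$$R(x)=\sum_{i\in T_{\rm all}}\min\{\lambda,\ \mu(\mathcal Dx)_i^2/2\}.$$

**Case 1: $\lambda\le c_1\log N$.** Take $\bar x=0$. Replacing $\hat x_p$ by $y_p$ increases $R$ by at most $(s+1)^4\lambda$. Thus $|\hat x_p-y_p|\le(s+1)^2\sqrt{2\lambda}$.

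If $c_1$ is a sufficiently small constant, the Gaussian tail gives $|\hat x_p|\ge1$ with probability at least $c/N$. Summing over the pixels proves the claim.

**A noise estimate for $\lambda>c_1\log N$.** The Fourier symbol of $\mathcal D_{T_{\rm all}}^*\mathcal D_{T_{\rm all}}$ is comparable to $|\xi|^{2s}$ on $[-\pi,\pi]^2$. Summing over frequencies gives

$$cV\le t_{T_{\rm all}}\le C(1+V),\qquad V=N^2(1+\mu)^{-1/s}.\tag{13}$$

Fix $0<\varepsilon<1$ and $\kappa\ge1$. Given $x$, let $Z$ index the terms of $R(x)$ equal to $\lambda$, and put $\Omega=T_{\rm all}\setminus Z$. Let $q'_\Omega$ denote $q_\Omega$ with $\mu$ replaced by $\varepsilon\mu/\kappa$. Then

$$\langle\omega,x\rangle\le\frac\kappa2\|x\|^2+\frac{\varepsilon\mu}2\|\mathcal D_\Omega x\|^2+\frac{q'_\Omega}{2\kappa}.$$

Apply Lemma 3.3 and (13) with this modified parameter. If $\kappa$ exceeds a constant depending on $\varepsilon$, then $C|Z|\log N/\kappa\le\varepsilon\lambda|Z|$. Simultaneously for all $x$, we obtain

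$$\langle\omega,x\rangle\le\varepsilon R(x)+\frac\kappa2\|x\|^2+C\big(\varepsilon^{-1/s}\kappa^{1/s-1}V+1+Y\big).\tag{14}$$

**Case 2: $\lambda>c_1\log N$ and $\mu\le N^s$.** Take $\bar x=0$. Here $V\ge N/2$. Compare $\hat x$ with the minimizer of the purely quadratic objective. This gives

$$\langle\omega,\hat x\rangle-R(\hat x)\ge q_{T_{\rm all}}/2.$$

By (13), the right side has expectation at least $cV$. Use (14) with $\varepsilon=1/2$. Since $s\ge2$, a large constant $\kappa$ makes its coefficient of $V$ smaller than $c/2$. Hence $\mathbb E\|\hat x\|^2\ge c'N$.

**Case 3: $\lambda>c_1\log N$ and $\mu>N^s$.** Let $\bar x$ be the indicator of a horizontal strip of width $w$, whose boundary consists of eight arcs. Put $e=\hat x-\bar x$ and $\theta=\min(\lambda,\mu)$. Here $V\le N$ and $\theta\ge c_1\log N$.

The image $\bar x$ has $O(N)$ nonzero high-order coefficients. At least $N$ of them have magnitude bounded below by a constant. Since $\|\mathcal De\|=\|e\|$, it follows that

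$$R(\bar x)\le C_3\theta N,\qquad R(\hat x)\ge c_3\theta\big(N-C\|e\|^2\big).$$

Comparison with $x=0$ gives

$$R(\hat x)\le wN/2+\langle\omega,\bar x\rangle+\langle\omega,e\rangle.$$

Apply (14) to $e$, using $R(e)\le2R(\hat x)+2R(\bar x)$. Choose $\varepsilon\le\min\{1/4,\ c_3/(8C_3)\}$ and take expectations:

$$\frac{c_3}2\theta\big(N-C\,\mathbb E\|e\|^2\big)\le\frac{c_3}4\theta N+CN+\frac\kappa2\mathbb E\|e\|^2.$$

Since $\theta\to\infty$, this forces $\mathbb E\|e\|^2\ge cN$. ∎

In denoising, the support prior thus lowers the worst-case mean squared error per pixel from at least order $N^{-1}$ to $O(N^{-2s/(s+1)}\log^2N)$.

### 4.4. Computational complexity

Algorithm 2 uses a constant number of convolutions and quadtree dynamic programs, with $N^C$ patterns per node. Algorithm 1 uses a constant number of minimum vertex cuts and two least-squares problems. Its guarantee holds before the first PAAHT step and after every step.

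The total number of arithmetic operations is therefore polynomial in $N$. The exponent depends on $s$ and $K$, and the constants may be very large. We make no claim about practical running time and report no experiments.

## 5. Conclusions

For piecewise $C^s$ images with jumps bounded below and a random sampling offset, the support prior turns a coarse reference into a near-minimax estimate. This holds under every fixed finite blur with nonzero sum, using a single level of separable framelets. The risk bound depends on the reference only through its gross errors. Without the prior, global minimizers of the model have worst-case denoising risk at least of order $N$ for all parameters.

The logarithmic gap remains open. So do vanishing jumps, blurs whose width grows with $N$, and the size of $\mathcal E$ for the nonlocal references used in [9].
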